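\documentclass{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{The Exact Exponent of Resistance to Memorization\\ in a High-Dimensional Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
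Forouzesh, Sedghi and Thiran observed that a network trained on noisy labels fits a new wrong label sooner than one trained on clean labels. They supported this with a kernel-regime analysis and derived from it a one-step metric, \emph{susceptibility}. We ask how large the effect can be in their two-layer ReLU model of width $m$. Up to a logarithm of the initial residual, the time to fit one wrong label is constant in the kernel regime, and for arbitrary weights it is either $O(m)$ or infinite. We construct an example that covers this whole range. The first layer is trained from a small initialization on a high-dimensional two-class mixture with signal strength of order $\sqrt{\log m}$ and label noise level $\ell$, and the network is then probed on one held-out input. Below an explicit noise threshold, it never fits the wrong label. Above the threshold, the fully trained network fits it in time $(\text{test error})^{-1/\ell+o(1)}$, and this single probe gives a consistent estimate of the number of memorized labels. In the same example, the leading term of susceptibility does not increase with $\ell$.
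\end{abstract}

\section{Introduction}

When a training set contains wrong labels, one would like to know how many of them a network has memorized, although the correct labels are unavailable. \citet{fst} proposed to find out by training the network further on randomly labeled inputs. In their opening experiment, a network trained on clean data needs $99$ steps to accept one wrong label, and a network trained with $50\%$ label noise needs $2$. They call this delay \emph{resistance}. Their Proposition~1 states informally that more label noise leads to faster fitting of random labels. It rests on a kernel approximation for wide two-layer networks and on numerical evaluation of the resulting bounds. To save computation, they then replace many steps on one sample by one step on a mini-batch, which gives susceptibility.

We study how far these results can be pushed. How large can resistance be? Does it determine the amount of memorization, or does it only correlate with it? Is anything lost by taking a single step?

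We begin with two limits that hold for every dataset. In the kernel regime, the resistance to one wrong label depends on the training history, to leading order, only through the current output. Outside that regime, a finite resistance is at most of the order of the width.

We then solve an example, with the same architecture, loss and noise model, in which resistance takes every exponent between these limits. A clean sample is learned by almost all neurons of its sign, but a mislabeled sample is learned by a random half of them. Memorization therefore makes the neurons differ from one another. A new wrong label is fitted by the rare neurons whose private half of the noise happens to activate them on the new input. Counting these neurons is a large deviation problem in which the noise level acts as a temperature.

Our contributions are the following.
\begin{itemize}
\item We bound the single-sample resistance of the two-layer network, in the kernel regime and for arbitrary weights (Section~\ref{sec:limits}).
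\item For a high-dimensional mixture and a small initialization (Assumption~\ref{ass}), we find the exponent of resistance on a held-out input, as a function of the noise level and the training time. We also find the threshold beyond which resistance is infinite (Section~\ref{sec:analysis}).
\item In this example, on the finite side of the threshold, one unlabeled sample determines the amount of memorization up to a factor $1+o(1)$. In contrast, the leading term of susceptibility is non-increasing in the noise level (Section~\ref{sec:track}).
\end{itemize}

\textbf{Related work} The analysis of \citet{fst} builds on \citet{du} and \citet{arora}. The theory closest to our conclusion is that of \citet{chang}, who use linear stability in a signal-and-noise model to show that memorized solutions are easier to unlearn. They obtain stability conditions, whereas we compute the time to fit a new label. Inactive ReLUs are a known obstacle to later training \citep{maennel,joudaki}, and \citet{wang} construct checkpoints at which common plasticity diagnostics fail. In our example the inactive units are produced by gradient descent from a random start, and label noise is what keeps a few of them active. We know of no earlier result that gives the exponent of resistance or its threshold in the noise level. Appendix~\ref{app:related} credits the techniques that we borrow.

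\section{Label Noise Sets the Resistance to Memorization}\label{sec:setting}

We use the model of \citet{fst}:
\[
f_{\W}(\x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\w_r^T\x),\qquad \sigma(z)=\max\{z,0\},\qquad \norm{\x}_2=1 .
\]
The $a_r$ are independent uniform signs and stay fixed, and the $\w_r(0)\sim\mathcal N(\mathbf 0,\kappa^2\mathbf I)$ are independent. Neuron $r$ is \emph{active} on $\x$ if $\w_r^T\x\ge0$. We run $k$ steps of gradient descent with learning rate $\eta$ on $\Phi(\W)=\frac12\sum_{i=1}^n(f_\W(\x_i)-y_i)^2$.

Sample $i$ has a ground-truth label $y_i^*\in\{-1,1\}$. At label noise level $\ell$, a fixed set of $\lfloor\ell n\rfloor$ samples receive independent uniform labels, and the others keep $y_i=y_i^*$. We call sample $i$ \emph{noisy} if $y_i\ne y_i^*$, and \emph{clean} otherwise. The fraction of noisy samples is close to $p=\ell/2$.

To probe the network, we continue from $\W(k)$ with gradient descent on $\widetilde\Phi(\W)=\frac12(f_\W(\tx)-\ty)^2$, for one input $\tx$ and a label $\ty\in\{-1,1\}$. Fix $\varepsilon\in(0,1/2)$. Let $\widetilde k^*$ be the number of steps until $\widetilde\Phi\le\varepsilon$, which may be infinite. The \emph{resistance} is the elapsed time
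\[
\Res=\eta\,\widetilde k^* .
\]

In our example, the samples are independent copies of
\begin{equation}\label{eq:data}
\x=\big(\gamma y^*,\ \sqrt{1-\gamma^2}\,\bxi\big)\in\mathbb R^{1+d},\qquad \frac{\gamma^2}{1-\gamma^2}=\frac{s}{\sqrt{nd}},
\end{equation}
where $y^*$ is a uniform sign and $\bxi$ is an independent uniform unit vector. The parameter $s$ is the signal strength. The test error $\err$ is the probability, given $\W(k)$, that $y^*f_{\W(k)}(\x)\le0$ on a fresh sample.

\begin{assumption}\label{ass}
The data follow Equation~\eqref{eq:data}. The numbers $\alpha>0$ and $\ell\in[0,1)$ are fixed, $n\to\infty$, and
\[
d\ge n^4,\qquad \log^2n\le m\le e^{n^{1/3}},\qquad s=\sqrt{2\alpha\log m},\qquad \eta\to0,\qquad 0<\kappa\le\frac{\eta}{d\sqrt m}.
\]
\end{assumption}

The learning rate may vanish at any speed, so the rates used by \citet{fst} are allowed. The bound on $\kappa$ is what takes the network out of the kernel regime.

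\begin{proposition}[Informal]\label{prop:informal}
Under Assumption~\ref{ass}, train the network fully and probe it with a wrong label on a fresh input. Let $\ell_c\in(0,1)$ solve $\ell_c=\alpha(1-\ell_c)^2$. If $\ell<\ell_c$, then $\Res=\infty$. If $\ell>\ell_c$, then $\Res=\err^{-1/\ell+o(1)}$.
\end{proposition}

For instance, $\alpha=1$ gives $\ell_c\approx0.38$. The resistance is then infinite at $30\%$ label noise, $m^{0.9+o(1)}$ at $40\%$, and $m^{0.5+o(1)}$ at $50\%$. All three networks fit their training sets, and all three have vanishing test error. The formal statements are in Section~\ref{sec:analysis}.

\section{Limits on Resistance for Every Dataset}\label{sec:limits}

Let $e_j=1-\ty f_\W(\tx)$ be the residual after $j$ probe steps, so that $\widetilde\Phi=e_j^2/2$. At the start of the probe, define
\[
q=\frac1m\#\{r: a_r=\ty,\ \w_r^T\tx\ge0\},\qquad B=\frac1{\sqrt m}\sum_{r:\,a_r=-\ty}\sigma(\w_r^T\tx).
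\]

\begin{lemma}\label{lem:single}
Let $\eta\le1$, and start the probe from any weights with $e_0>0$. Then for all $j$,
\[
\max\{0,\ (1-\eta q)^je_0-B\}\le e_j\le(1-\eta q)^je_0 .
\]
If $q=0$, then $e_j\ge1$ for all $j$.
\end{lemma}

A nonzero $q$ is at least $1/m$. For $e_0>\sqrt{2\varepsilon}$, it follows that either $\Res=\infty$ or $\Res\le m\log(e_0/\sqrt{2\varepsilon})+\eta$. The kernel regime is far more restrictive.

\begin{lemma}\label{lem:kernel}
Let $\eta\le1$, and let $\tx$ be independent of the initialization. With probability at least $1-\delta$, the following holds for every $R$ and all weights with $\max_r\sqrt m\norm{\w_r-\w_r(0)}_2\le R$. If
\[
\Delta:=\frac{R+4|e_0|}{\kappa\sqrt m}+\sqrt{\frac{\log(2/\delta)}{2m}}\le\frac14,
\]
then the probe satisfies $e_{j+1}=(1-\eta\phi_j)e_j$ with $|\phi_j-\frac12|\le\Delta$ for all $j$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

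Theorem~1 of \citet{fst} works with $\kappa\sqrt m=\Omega(n^{9/2}/(\lambda_0^3\delta^2))$ or larger, where $\lambda_0\le1/2$ is the least eigenvalue of the Gram matrix. The proof of their Lemma~3 gives $R=O(n/(\lambda_0\sqrt\delta))$. Since $|e_0|\le1+|f_{\W(0)}(\tx)|+R$, we have $\Delta\to0$ in their regime as $n\to\infty$. For $|e_0|>\sqrt{2\varepsilon}$ this gives
\[
\Res=(2+o(1))\log\big(|e_0|/\sqrt{2\varepsilon}\big)+O(\eta).
\]
Two such networks with the same output at $\tx$ have the same resistance to leading order, whatever labels they were trained on. No refinement of the kernel analysis can therefore yield Proposition~\ref{prop:informal}.

\section{Convergence Analysis}\label{sec:analysis}

All limits below are in probability as $n\to\infty$. Let $I_{ri}(k)=\I\{\w_r(k)^T\x_i\ge0\}$, $b_{ri}=I_{ri}(0)$ and $\rho_i(k)=1-y_if_{\W(k)}(\x_i)$. Gradient descent gives
\begin{equation}\label{eq:expand}
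\sqrt m\,\w_r(k)=\sqrt m\,\w_r(0)+a_r\sum_{i=1}^nc_{ri}(k)\,y_i\x_i,\qquad c_{ri}(k)=\eta\sum_{\tau<k}\rho_i(\tau)I_{ri}(\tau).
\end{equation}
For $t\in[0,\infty]$, define $F(t)=1-e^{-t/2}$ and $M(t)=1-e^{-t/4}$. These turn out to be the fit on the clean subset and the fit on the noisy subset. Let $F_i=F$ if $i$ is clean and $F_i=M$ if $i$ is noisy, and let
\[
\bar c_{ri}(t)=\begin{cases}2F(t)&\text{if $a_r=y_i$ and $i$ is clean},\\ 4M(t)\,b_{ri}&\text{if $a_r=y_i$ and $i$ is noisy},\\ 0&\text{if $a_r\ne y_i$.}\end{cases}
\]

\begin{theorem}\label{thm:weights}
Under Assumption~\ref{ass}, with probability tending to one, $\Phi(\W(k))\to0$ as $k\to\infty$, and all $|c_{ri}(k)|$ are bounded by an absolute constant. Moreover,
\[
\sup_{k\ge0}\ \max_{r\le m}\ \frac1n\sum_{i=1}^n\big(c_{ri}(k)-\bar c_{ri}(\eta k)\big)^2\to0,\qquad
\sup_{k\ge0}\ \frac1n\sum_{i=1}^n\big(y_if_{\W(k)}(\x_i)-F_i(\eta k)\big)^2\to0 .
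\]
\end{theorem}

See Appendix~\ref{app:weights} for the proof. The maximum over $r$ is essential, because resistance is decided by a vanishing fraction of the neurons.

Now take a deterministic checkpoint $k=k_n$ with $\eta k\to t\in(0,\infty]$, and put
\[
D=(1-p)F-pM,\qquad V=(1-p)F^2+pM^2,\qquad U=pM^2,
\]
all evaluated at $t$. Note that $D>0$. Since $F=M(2-M)$, we can define the \emph{resistance exponent} in two equivalent ways:
\begin{equation}\label{eq:beta}
\beta=\frac{\alpha D^2}{2U}=\frac{\alpha}{\ell}\Big[(1-p)(2-M)-p\Big]^2 ,
\end{equation}
with $\beta=\infty$ when $\ell=0$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $(\tx,y^*)$ be a fresh sample and let $\ty=-y^*$.
\begin{enumerate}
\item[(a)] We have $f_{\W(k)}(\tx)=(1+o(1))\,y^*\,\frac{sD}2\sqrt{n/d}$. In particular, $\err\to0$.
\item[(b)] If $\beta>1$, then $\Res=\infty$ with probability tending to one.
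\item[(c)] If $\beta<1$, then $\Res=m^{\beta+o(1)}$ and $\err=m^{-\alpha D^2/V+o(1)}$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:main} for the proof. At $t=\infty$ we have $D=1-\ell$, $V=1$ and $\beta=\alpha(1-\ell)^2/\ell$, which gives Proposition~\ref{prop:informal}. As $\ell$ runs over $(\ell_c,1)$, this exponent takes every value in $(0,1)$. By Lemma~\ref{lem:single}, no network with bounded output at $\tx$ has a finite exponent above $1$. By Equation~\eqref{eq:beta}, the exponent strictly decreases both with the noise level and with the fit $M$ on the noisy subset.

\section{Resistance Tracks Memorization Where Susceptibility Does Not}\label{sec:track}

The unknown signal strength cancels between parts (a) and (c) of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:count}
Under Assumption~\ref{ass}, suppose that $\beta<1$. Draw one unlabeled input $\tx$, and probe with $\ty=-\operatorname{sign}f_{\W(k)}(\tx)$. Then
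\[
\frac{d\,f_{\W(k)}(\tx)^2}{\log\Res}=(1+o(1))\sum_{i\text{ noisy}}f_{\W(k)}(\x_i)^2 .
\]
For $t=\infty$, the right side is $1+o(1)$ times the number of noisy training samples.
\end{corollary}

The left side uses no ground-truth label and no knowledge of $\ell$, $\alpha$ or $t$. For comparison, the error rate on a noisy validation set of bounded size is not a consistent estimate of $p$, since its variance does not vanish.

\paragraph{Resistance is not a function of test accuracy} Consider two fully trained networks, on mixtures of different signal strengths. The first has $\ell=1/4$ and $\alpha=3.2$, so $\err=m^{-0.2+o(1)}$ and $\Res=m^{0.8+o(1)}$. The second has $\ell=3/4$ and $\alpha=4.8$, so $\err=m^{-0.3+o(1)}$ and $\Res=m^{0.4+o(1)}$. The more accurate network is the less resistant one.

\paragraph{Susceptibility} Take a mini-batch of fresh inputs, of fixed size, with uniformly random labels. Let $\widetilde n_+$ of these labels be correct and $\widetilde n_-$ be wrong, and let $\widetilde\Phi$ be half the sum of squared errors on the batch. The susceptibility of \citet{fst} is
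\[
\zeta(k)=\frac1k\sum_{\tau=1}^k\Big[\widetilde\Phi(\W(\tau))-\widetilde\Phi(\widetilde\W(\tau+1))\Big],
\]
where $\widetilde\W(\tau+1)$ results from one gradient step on $\widetilde\Phi$ at $\W(\tau)$. This step does not affect training.

\begin{theorem}\label{thm:sus}
Under Assumption~\ref{ass}, suppose that $s\sqrt{n/d}/\eta\to\chi\in[0,\infty]$ and $\eta k\to t\in(0,\infty]$. Then
\[
\frac{\zeta(k)}\eta=\frac{\widetilde n_+}2+\frac{\widetilde n_-}2\cdot\frac1t\int_0^t\min\{1,\chi D(t')\}\,dt'+o(1),
\]
where the average is read as its limit if $t=\infty$.
\end{theorem}

See Appendix~\ref{app:sus} for the proof. Since $D$ decreases with $\ell$, the leading term of $\zeta$ never increases with the noise level. For $\chi\in\{0,\infty\}$ it is the same for all $\ell$ and $t$. It then fails to separate a network that never accepts the wrong label from one that accepts it in time $m^{0.01}$. The one-step drop is dominated by typical neurons, while resistance depends on the extreme ones.

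\section{On the Generality of the Results}

\textbf{Data and training:} Lemmas~\ref{lem:single} and~\ref{lem:kernel} hold for every dataset. The other results concern one family of nearly orthogonal inputs, the square loss, a fixed second layer and a small initialization. They are asymptotic, and Theorem~\ref{thm:main} does not give the resistance at $\beta=1$.

\textbf{Probe:} \citet{fst} allow the probe inputs to be held out or taken from the training set, and their Proposition~1 relabels the whole training set. We compute resistance for one held-out input. We do not prove their proposition for the relabeled training set.

\textbf{Practice:} Theorem~\ref{thm:sus} shows that a large gap in resistance need not produce a leading-order gap in susceptibility. It does not contradict the correlations measured on deep networks. We report no experiments.

\section{Conclusion}

In the two-layer model of \citet{fst}, the effect of label noise on resistance can be as large as the architecture permits, but only outside the kernel regime. In our example, the resistance above the noise threshold follows an exact power law, and one unlabeled input suffices to count the memorized labels. The leading term of the one-step metric misses this effect. It remains open whether memorization spreads the neurons of deep networks in a similar way.

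\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(2019)]{arora} S.~Arora, S.~Du, W.~Hu, Z.~Li, and R.~Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. \emph{ICML}, 2019.
\bibitem[Chang and Khanna(2026)]{chang} W.-K.~Chang and R.~Khanna. Why some models resist unlearning: A linear stability perspective. arXiv:2602.02986, 2026.
\bibitem[Dembo and Zeitouni(1998)]{dz} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.
\bibitem[Derrida(1981)]{derrida} B.~Derrida. Random-energy model: An exactly solvable model of disordered systems. \emph{Physical Review B}, 24, 1981.
\bibitem[Du et~al.(2019)]{du} S.~Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem[Forouzesh et~al.(2023)]{fst} M.~Forouzesh, H.~Sedghi, and P.~Thiran. Leveraging unlabeled data to track memorization. \emph{ICLR}, 2023. arXiv:2212.04461.
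\bibitem[Frei et~al.(2022)]{frei} S.~Frei, N.~Chatterji, and P.~Bartlett. Benign overfitting without linearity: Neural network classifiers trained by gradient descent for noisy linear data. \emph{COLT}, 2022.
\bibitem[George et~al.(2023)]{george} E.~George, M.~Murray, W.~Swartworth, and D.~Needell. Training shallow ReLU networks on noisy data using hinge loss: When do we overfit and is it benign? \emph{NeurIPS}, 2023.
\bibitem[Joudaki et~al.(2025)]{joudaki} A.~Joudaki et~al. Barriers for learning in an evolving world: Mathematical understanding of loss of plasticity. arXiv:2510.00304, 2025.
\bibitem[Kou et~al.(2023)]{kou} Y.~Kou, Z.~Chen, Y.~Chen, and Q.~Gu. Benign overfitting in two-layer ReLU convolutional neural networks. \emph{ICML}, 2023.
\bibitem[Maennel et~al.(2020)]{maennel} H.~Maennel et~al. What do neural networks learn when trained with random labels? \emph{NeurIPS}, 2020.
\bibitem[Massart(1990)]{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.
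\bibitem[Phuong and Lampert(2021)]{phuong} M.~Phuong and C.~Lampert. The inductive bias of ReLU networks on orthogonally separable data. \emph{ICLR}, 2021.
\bibitem[Vershynin(2012)]{vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press, 2012.
\bibitem[Wang et~al.(2026)]{wang} J.~Wang, J.~Srinivasa, C.~Chen, S.~D.~Liu, A.~Payani, and S.~Zhang. Predicting plasticity in deep continual learning: A theoretical perspective. arXiv:2605.09044, 2026.
\bibitem[Xu and Gu(2023)]{xugu} X.~Xu and Y.~Gu. Benign overfitting of non-smooth neural networks beyond lazy training. \emph{AISTATS}, 2023.
\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Benign overfitting} High-dimensional mixtures with label noise are a standard setting for proving that two-layer networks interpolate and still generalize \citep{frei,xugu,kou,george}. We take three ideas from this literature: expanding neurons in the training inputs, making the initialization smaller than the first step, and the fact that an active neuron whose sign matches the label stays active. Those works bound the training and test errors. Our problem needs the limiting coefficients of every neuron, at a signal strength that may be too weak to dominate the noise on every sample. Lemma~\ref{lem:stair} provides the required control.

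\paragraph{Other ideas} On clean, well separated data, neurons are known to collapse onto two directions \citep{phuong}. The case $\ell=0$ of Theorem~\ref{thm:weights} is of this kind. The threshold in Theorem~\ref{thm:main} comes from the same count of extreme values as in the random energy model \citep{derrida}. The dyadic splitting in Lemma~\ref{lem:stair} is the classical Rademacher--Menshov argument.

\section{Theoretical Preliminaries}

Assumption~\ref{ass} is in force, except in Appendix~\ref{app:lemmas}. Let $\theta=(1-\gamma^2)\sqrt{n/d}$. Define $\G$ by $G_{ii}=0$ and $G_{ij}=\sqrt{d/n}\,\bxi_i^T\bxi_j$, so that
\begin{equation}\label{eq:inner}
\x_i^T\x_j=\theta\Big(\frac sn\,y_i^*y_j^*+G_{ij}\Big),\qquad i\ne j .
\end{equation}

\subsection{Properties of the Data and the Initialization}

With probability tending to one, the following hold, with $o(\cdot)$ terms that are uniform in $i$ and $r$. We call this event $\mathcal E$.

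\begin{enumerate}
\item\label{p:counts} For each label value, there are $(\frac{1-p}2+o(1))n$ clean and $(\frac p2+o(1))n$ noisy samples with that label. We call these four sets the \emph{groups}.
\item\label{p:rip} Every $j\times j$ principal submatrix of $\G$ has operator norm at most $C\sqrt{(j/n)\log(en/j)}$. In particular $|G_{ij}|=O(\sqrt{\log n/n})$, and $\sum_{j\ne i}|\x_i^T\x_j|\le\omega:=C'n\sqrt{\log n/d}$ for all $i$.
\item\label{p:init} We have $\sqrt m\norm{\w_r(0)}_2\le2\eta/\sqrt d\le\eta\min\{\omega,\theta\}$. Each sign is carried by $(\frac12+o(1))m$ neurons. For each $i$, there are $(\frac14+o(1))m$ neurons with $a_r=y_i$ and $b_{ri}=1$.
\item\label{p:bits} For each $r$, we have $b_{ri}=\hat b_{ri}$ for all but $o(n)$ indices $i$, and the sum of $\hat b_{ri}-\frac12$ over each group is $o(n)$. Here the $\hat b_{ri}$, defined below, are independent fair bits given the data and the signs $a_r$.
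\end{enumerate}

Properties~\ref{p:counts} and~\ref{p:init} follow from Hoeffding's inequality, $\chi^2$ tails and union bounds.

For Property~\ref{p:rip}, we use Theorem~5.58 of \citet{vershynin}. It implies that a matrix with $j$ independent uniform unit columns in $\mathbb R^d$ has all its singular values within $(C\sqrt j+v)/\sqrt d$ of $1$, with probability at least $1-2e^{-cv^2}$. Take $v$ to be a large multiple of $\sqrt{j\log(en/j)}$. Then sum over the at most $(en/j)^j$ subsets of size $j$, and over $j$.

For Property~\ref{p:bits}, let $\mathbf X$ have rows $\x_i^T$, and put $\mathbf z=\mathbf X\w_r(0)/\kappa$ and $\hat{\mathbf z}=(\mathbf X\mathbf X^T)^{-1/2}\mathbf z$. The vector $\hat{\mathbf z}$ is standard Gaussian, and we set $\hat b_{ri}=\I\{\hat z_i\ge0\}$. Property~\ref{p:rip} gives $\norm{\mathbf z-\hat{\mathbf z}}_2\le\omega\norm{\hat{\mathbf z}}_2$. A mismatch at $i$ requires $|z_i-\hat z_i|\ge|\hat z_i|$. Hence there are at most $\#\{i:|\hat z_i|\le\sqrt\omega\}+\omega\norm{\hat{\mathbf z}}_2^2$ mismatches. This number and the four group sums are $o(n)$, except with probability $O(e^{-c\sqrt n})$. A union bound over the $m\le e^{n^{1/3}}$ neurons completes the argument.

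\subsection{A Bound on Adaptive Truncations}

The order in which a neuron becomes active on the samples depends on $\G$. The next lemma covers all orders at once.

\begin{lemma}\label{lem:stair}
Assume Property~\ref{p:rip}. For all $\tau_1,\dots,\tau_n,k_1,\dots,k_n\in[0,\infty]$, the matrix $\G'$ with entries $G_{ij}\I\{k_j\le\tau_i\}$ has operator norm at most an absolute constant.
\end{lemma}

\begin{proof}
Sort the $n$ rows and $n$ columns into one list by their times, with columns first in case of ties. Pad the list to a length that is a power of two and at most $4n$. Entry $(i,j)$ is kept exactly when column $j$ precedes row $i$. In that case, a unique dyadic interval contains column $j$ in its left half and row $i$ in its right half. So $\G'$ is a sum of blocks, one for each dyadic interval.

The blocks of the intervals of length $2^l$ use disjoint rows and disjoint columns. Each lies inside a principal submatrix of $\G$ of size $j_l=\min\{2^l,n\}$. Therefore $\norm{\G'}_2\le C\sum_l\sqrt{(j_l/n)\log(en/j_l)}=O(1)$.
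\end{proof}

\section{Proofs of Lemmas~\ref{lem:single} and~\ref{lem:kernel}}\label{app:lemmas}

Write $z_r=\sqrt m\,\w_r^T\tx$, so that $f_\W(\tx)=\frac1m\sum_ra_r\sigma(z_r)$. Probe step $j$ adds $\eta a_r\ty e_j$ to $z_r$ if $z_r\ge0$, and leaves $z_r$ unchanged otherwise.

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Let $B_j$ be the value of $B$ after $j$ steps. While the residual is non-negative, the set of active neurons with $a_r=\ty$ does not change, and
\[
e_{j+1}=(1-\eta q)e_j-(B_j-B_{j+1}),\qquad 0\le B_j-B_{j+1}\le\eta(1-q)e_j .
\]
Thus $e_{j+1}\ge(1-\eta)e_j\ge0$, and the recursion holds for all $j$. Unrolling it gives both bounds, because the decrements of $B_j$ sum to at most $B$. If $q=0$, then $e_j=1+B_j\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
We have $e_{j+1}=(1-\eta\phi_j)e_j$. Here $\phi_j$ is at least the fraction of neurons that are active both before and after the step, and at most the fraction that are active before it.

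At initialization, the $z_r$ are independent $\mathcal N(0,\kappa^2m)$ variables. With probability at least $1-\delta$, their empirical distribution function is uniformly within $\sqrt{\log(2/\delta)/(2m)}$ of the true one \citep{massart}. Suppose that $\phi_0,\dots,\phi_{j-1}\ge1/4$. Then $\eta\sum_{i\le j}|e_i|\le4|e_0|$. So before and after step $j$, every $z_r$ is within $R+4|e_0|$ of its value at initialization. The Gaussian density is at most $1/(\kappa\sqrt m)$, and hence $|\phi_j-\frac12|\le\Delta\le\frac14$. This completes the induction.
\end{proof}

\section{Proof of Theorem~\ref{thm:weights}}\label{app:weights}

\begin{proof}
The argument is deterministic on $\mathcal E$. Write $z_{ri}(k)=\sqrt m\,\w_r(k)^T\x_i$. Call the pair $(r,i)$ \emph{matched} if $a_r=y_i$. By Property~\ref{p:rip},
\begin{equation}\label{eq:step}
\big|z_{ri}(k+1)-z_{ri}(k)-\eta\,a_ry_i\,\rho_i(k)I_{ri}(k)\big|\le\eta\,\omega\norm{\brho(k)}_\infty .
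\end{equation}
Fix $T\ge16$. In Steps 1--4 we consider $k\le k_T:=\lfloor T/\eta\rfloor$. Constants may depend on $T$ and $\ell$, and all error terms are uniform in $r$, $i$ and $k$.

\medskip\noindent\textbf{Step 1: Residuals.}
We show by induction that $e^{-T}/2\le\rho_i(k)\le2$. Suppose that this holds at all steps before $k$. Then Equation~\eqref{eq:step} has three consequences up to step $k$.
\begin{itemize}
\item A matched pair that is active stays active.
\item A matched pair has $z_{ri}=c_{ri}+o(1)$ with $c_{ri}\ge0$.
\item An unmatched pair has $z_{ri}\le2\eta\omega$. Indeed, $z_{ri}$ decreases when it is non-negative, and otherwise it increases by at most $2\eta\omega$.
\end{itemize}
Let $\pi_i(\tau)$ be the fraction of all neurons that are matched with $i$ and active on it at step $\tau$. By Property~\ref{p:init}, it lies in $[\frac14-o(1),\frac12+o(1)]$. The last two facts give $\rho_i(k)=1-\eta\sum_{\tau<k}\pi_i(\tau)\rho_i(\tau)+o(1)$, and likewise at earlier steps. The discrete Gr\"onwall inequality and $\eta\to0$ yield
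\begin{equation}\label{eq:res}
\rho_i(k)=\exp\Big(-\eta\sum_{\tau<k}\pi_i(\tau)\Big)+o(1),\qquad\text{so}\qquad e^{-\eta k/2}-o(1)\le\rho_i(k)\le e^{-\eta k/4}+o(1).
\end{equation}
This closes the induction. Equation~\eqref{eq:step} also gives $|\rho_i(k+1)-\rho_i(k)|\le3\eta$.

Suppose that an unmatched pair is active at $L\ge2$ of the steps before $k$. At the last of these steps we have $0\le z_{ri}\le3\omega\eta k-(L-1)\eta e^{-T}/2$. So $L-1=O(\omega k)$. If $k_{ri}$ denotes the first step at which a pair is active, then every unmatched pair satisfies
\begin{equation}\label{eq:unmatched}
c_{ri}(k)=\eta\,\rho_i(k_{ri})\,\I\{k_{ri}<k\}+O(\omega\eta k).
\end{equation}
We put $k_{ri}=\infty$, and read the first term as zero, if the pair is not active before $k_T$.

\medskip\noindent\textbf{Step 2: Each neuron sees large noise on few samples.}
Fix $r$, and define
\[
Q_{ri}=\max_{1\le k\le k_T}\frac1{\eta k}\Big|\sum_jG_{ij}\,y_jc_{rj}(k)\Big| .
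\]
We claim that $\sum_iQ_{ri}^2=O(n)$. We split the inner sum into three parts.

For matched $j$, we have $y_j=a_r$ and $I_{rj}(\tau)=\I\{k_{rj}\le\tau\}$. These indices contribute to $Q_{ri}$ at most
\[
\max_{\tau<k_T}\Big|\sum_{j\text{ matched}}G_{ij}\,\I\{k_{rj}\le\tau\}\,\rho_j(\tau)\Big| .
\]
Let $\tau_i$ attain this maximum. Form the matrix $\G'$ of Lemma~\ref{lem:stair} from these $\tau_i$, with $k_j=k_{rj}$ for matched $j$ and $k_j=\infty$ otherwise. The maximum equals
\[
|(\G'\brho(\tau_i))_i|\le|(\G'\brho(0))_i|+\sum_{\tau<k_T}\big|\big(\G'(\brho(\tau+1)-\brho(\tau))\big)_i\big| .
\]
As a vector in $i$, the right side has Euclidean norm at most $\norm{\G'}_2(2+3T)\sqrt n=O(\sqrt n)$.

For unmatched $j$, we have $y_j=-a_r$. Since $k\ge1$, the first term of Equation~\eqref{eq:unmatched} contributes at most $\max_\tau|\sum_jG_{ij}\I\{k_{rj}\le\tau\}v_j|$. Here $v_j=\rho_j(k_{rj})$ for unmatched $j$ with $k_{rj}<\infty$, and $v_j=0$ otherwise. Choosing maximizers as before, Lemma~\ref{lem:stair} again gives the norm bound $O(\sqrt n)$.

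The second term of Equation~\eqref{eq:unmatched} contributes $O(\omega)\sum_j|G_{ij}|=O(n^{3/2}\log n/\sqrt d)=o(1)$ to each $Q_{ri}$. This proves the claim.

Call $(r,i)$ \emph{bad} if $Q_{ri}>\sqrt s$. Every neuron is in at most $O(n/s)=o(n)$ bad pairs.

\medskip\noindent\textbf{Step 3: Activation patterns.}
Fix $r$. We show by induction on $k\ge1$ that every matched pair that is not bad satisfies
\begin{equation}\label{eq:pattern}
I_{ri}(k)=1\ \text{ if $i$ is clean},\qquad I_{ri}(k)=b_{ri}\ \text{ if $i$ is noisy}.
\end{equation}
Assume this at steps $1,\dots,k-1$, and write $t=\eta k$. We first bound from below the signal
\[
\mu_r(k)=\frac1n\sum_jc_{rj}(k)\,y_jy_j^*=\frac1n\sum_{j\text{ clean}}c_{rj}(k)-\frac1n\sum_{j\text{ noisy}}c_{rj}(k).
\]
We use Properties~\ref{p:counts} and~\ref{p:bits}, and Equations~\eqref{eq:res} and~\eqref{eq:unmatched}.
\begin{itemize}
\item At each step before $k$, the neuron is active on at least $(\frac{1-p}2-o(1))n$ clean samples. At step $0$ these are the clean samples with $b_{rj}=1$. Afterwards they are the matched clean samples that are not bad. So the clean samples contribute at least $(1-p)F(t)-o(t)$.
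\item At each step before $k$, the neuron is active on at most $(\frac p4+o(1))n$ matched noisy samples. These subtract at most $pM(t)+o(t)$.
\item There are $(\frac p2+o(1))n$ unmatched noisy samples, and $(\frac p4+o(1))n$ of them are active at step $0$. They subtract at most $\frac p4\min\{t,2\eta\}+o(t)$.
\end{itemize}
We have $\frac14\min\{t,2\eta\}\le F(t)-M(t)+o(t)$. For $t\le\sqrt\eta$ this holds because $F-M=t/4+o(t)$, and for $t\ge\sqrt\eta$ it holds because $\eta=o(t)$. Hence, for a constant $c>0$,
\[
\mu_r(k)\ge(1-2p)F(t)-o(t)\ge ct .
\]

Now take a matched pair that is not bad. If $b_{ri}=1$, or if $i$ is clean and $k\ge2$, then the pair was already active and stays active. In the remaining cases $c_{ri}(k)=0$, and Equations~\eqref{eq:expand} and~\eqref{eq:inner} give
\[
z_{ri}(k)=z_{ri}(0)+a_r\theta\Big(s\,y_i^*\mu_r(k)+\sum_jG_{ij}y_jc_{rj}(k)\Big).
\]
The signal term has size at least $\theta sct$. The other two terms have total size at most $\theta t(1+\sqrt s)$. Since $s\to\infty$, the sign of $z_{ri}(k)$ is $a_ry_i^*=y_iy_i^*$. This proves Equation~\eqref{eq:pattern}.

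\medskip\noindent\textbf{Step 4: Coefficients.}
There are $o(nm)$ bad pairs. So all but $o(n)$ samples are in only $o(m)$ bad pairs, and we call these samples \emph{typical}. For a typical sample and $\tau\ge1$, Equation~\eqref{eq:pattern} gives $\pi_i(\tau)=\frac12+o(1)$ if $i$ is clean, and $\pi_i(\tau)=\frac14+o(1)$ if $i$ is noisy. By Equation~\eqref{eq:res}, $\rho_i(k)=1-F_i(\eta k)+o(1)$.

Summing over steps gives $c_{ri}(k)=\bar c_{ri}(\eta k)+o(1)$ for every matched pair that is not bad and has a typical sample. For unmatched pairs, the same follows from Equation~\eqref{eq:unmatched}. For each $r$, only $o(n)$ indices remain, and their coefficients and residuals are bounded. Both limits of the theorem therefore hold over $k\le k_T$.

\medskip\noindent\textbf{Step 5: All later steps.}
At step $k_T$ we have $\norm{\brho}_\infty\le2e^{-T/4}$, and every matched pair with $b_{ri}=1$ has $z_{ri}\ge2F(T)-o(1)\ge1$. Consider a step during which all these pairs stay active. Since $\sigma$ is non-decreasing and $1$-Lipschitz, Equation~\eqref{eq:step} gives
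\[
|\rho_i(k+1)-(1-\eta\phi)\rho_i(k)|\le\eta\omega\norm{\brho(k)}_\infty\qquad\text{for some }\phi=\phi_{i,k}\in[1/5,1].
\]
So $\norm{\brho}_\infty$ contracts by the factor $1-\eta/6$. As long as this continues, $\eta\sum_{k\ge k_T}\norm{\brho(k)}_\infty\le12e^{-T/4}$, and each $z_{ri}$ moves by at most $24e^{-T/4}<1$. By induction, these pairs stay active forever.

It follows that $\Phi(\W(k))\to0$. It also follows that each of $c_{ri}$, $\bar c_{ri}$, $\rho_i$ and $F_i$ changes by at most $Ce^{-T/4}$ after step $k_T$, with $C$ absolute. Taking $T=16$ bounds the coefficients. Letting $T\to\infty$ after $n\to\infty$ gives the two limits.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:count}}\label{app:main}

We condition on training data and signs $a_r$ that satisfy their parts of Properties~\ref{p:counts}--\ref{p:init}. The remaining randomness is that of $\W(0)$ and of the fresh sample. We call an event \emph{negligible} if its intersection with $\mathcal E$ has probability $O(m^{-K})$ for every fixed $K$. The two values of $y^*$ are treated in the same way, so we take $y^*=1$.

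\paragraph{Pre-activations on the fresh input}
Write the noise part of $\tx$ as $\widetilde\bxi=\nu\mathbf g/\sqrt d$, where $\mathbf g$ is standard Gaussian and $\nu=\sqrt d/\norm{\mathbf g}_2$. Outside a negligible event, $|\nu-1|\le d^{-1/4}$.

By Property~\ref{p:rip} and the polar decomposition, there are orthonormal vectors $\bxi_1',\dots,\bxi_n'$ with $\norm{\sum_iv_i(\bxi_i-\bxi_i')}_2=o(\norm{\mathbf v}_2)$, uniformly in $\mathbf v$. The variables $g_i=\mathbf g^T\bxi_i'$ are independent standard Gaussians, and they are independent of $\W(0)$. For $a\in\{-1,1\}$ and $r\le m$, define
\[
\Gamma_a=\frac2{\sqrt n}\sum_{i:\,y_i=a}F_i\,g_i,\qquad A_a=a\,sD+\Gamma_a,\qquad Y_r=\frac{2M}{\sqrt n}\sum_{i\text{ noisy}:\,y_i=a_r}(2\hat b_{ri}-1)\,g_i .
\]
The variables $\Gamma_1$ and $\Gamma_{-1}$ are independent centered Gaussians with variance $2V+o(1)$.

Let $Z_r=\sqrt m\,\w_r(k)^T\tx/(\theta\nu)$. By Equation~\eqref{eq:expand} and Property~\ref{p:init},
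\[
Z_r=\frac{a_rs\,\mu_r(k)}\nu+\frac{a_r}{\sqrt n}\sum_ic_{ri}(k)y_i\,\bxi_i^T\mathbf g+o(1).
\]
On $\mathcal E$, Theorem~\ref{thm:weights} and Property~\ref{p:bits} give $\mu_r(k)=D+o(1)$. They also show that the second term equals $\Gamma_{a_r}+Y_r+\mathbf v_r^T\mathbf g$, where $\mathbf v_r$ does not depend on $\mathbf g$ and $\max_r\norm{\mathbf v_r}_2=o(1)$. Recall that $s^2=2\alpha\log m$. A Gaussian tail bound and a union bound over $r$ show that, outside a negligible event,
\begin{equation}\label{eq:Z}
\max_r|Z_r-A_{a_r}-Y_r|=o(s).
\end{equation}

\paragraph{Counting extreme neurons} Let $N_a(h)=\#\{r:a_r=a,\ Y_r\ge hs\}$.

\begin{lemma}\label{lem:count}
Let $\ell>0$, fix $h>0$, and put $J(h)=\alpha h^2/(2U)$. If $J(h)<1$, then $N_a(h)=m^{1-J(h)+o(1)}$ outside a negligible event. If $J(h)>1$, then $N_a(h)=0$ with probability tending to one. The same holds with $-Y_r$ in place of $Y_r$. Moreover, $\max_r|Y_r|\le s^2$ outside a negligible event.
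\end{lemma}

\begin{proof}
Except with probability $O(ne^{-c\sqrt n})$, which is negligible, we have $\max_i|g_i|\le n^{1/4}$, and the sum of $g_i^2$ over each noisy group is $(\frac p2+o(1))n$. Condition on such values of the $g_i$. The $Y_r$ with $a_r=a$ are then independent and identically distributed.

Since $s=O(n^{1/6})$, we have $s\max_i|g_i|/\sqrt n\to0$. So for every real $\lambda$,
\[
\frac1{s^2}\log\mathbb E\,e^{\lambda sY_r}=\frac1{s^2}\sum_{i\text{ noisy}:\,y_i=a}\log\cosh\Big(\frac{2M\lambda sg_i}{\sqrt n}\Big)\to U\lambda^2 .
\]
The limit is finite and differentiable everywhere. The G\"artner--Ellis theorem \citep[Theorem~2.3.6]{dz} then gives a large deviation principle for $Y_r/s$ with speed $s^2$ and rate $h^2/(4U)$. Thus $\mathbb P(Y_r\ge hs)=m^{-J(h)+o(1)}$. This is uniform over the admissible $g_i$, because it holds along every sequence of them.

Hence $N_a(h)$ is binomial with mean $m^{1-J(h)+o(1)}$. The Chernoff bound gives the first claim, and Markov's inequality gives the second. The claim for $-Y_r$ follows by symmetry. Finally, Hoeffding's inequality gives $\mathbb P(\max_r|Y_r|>s^2)\le2me^{-cs^4}$, which is negligible.
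\end{proof}

For each small fixed $h>0$, Lemma~\ref{lem:count} gives $\frac1m\sum_r|Y_r|\le hs+s^2m^{-J(h)+o(1)}\le2hs$ outside a negligible event. If $\ell=0$, then all $Y_r$ vanish. Combine this with Equation~\eqref{eq:Z} and $f_{\W(k)}(\tx)=\frac{\theta\nu}m\sum_ra_r\sigma(Z_r)$. For each fixed $h_0>0$, outside a negligible event,
\begin{equation}\label{eq:out}
\Big|\frac{2f_{\W(k)}(\tx)}{\theta\nu}-\big(\sigma(A_1)-\sigma(A_{-1})\big)\Big|\le\frac{h_0s}2\qquad\text{whenever }|\Gamma_1|,|\Gamma_{-1}|\le2Ds .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Output.} With probability tending to one, $\Gamma_{\pm1}=o(s)$. Equation~\eqref{eq:out} then gives the formula in part (a). In particular the expectation of $\err$ tends to zero.

\medskip\noindent\textbf{Resistance.} Here $\ty=-1$, so $qm$ is the number of neurons with $a_r=-1$ and $Z_r\ge0$. By Equation~\eqref{eq:Z}, for each fixed $h_0\in(0,D)$, with probability tending to one,
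\[
N_{-1}(D+h_0)\le qm\le N_{-1}(D-h_0).
\]
If $\ell=0$, the right side is zero. If $\ell>0$, then $J(D)=\beta$, and we apply Lemma~\ref{lem:count} with $h_0$ small. We obtain $q=0$ if $\beta>1$, and $q=m^{-\beta+o(1)}$ if $\beta<1$. Part (b) now follows from Lemma~\ref{lem:single}.

With probability tending to one, $\sum_i|\x_i^T\tx|=O(\omega)$. Since the coefficients are bounded,
\begin{equation}\label{eq:small}
\sup_{\tau\ge0}\max_r\sqrt m\,|\w_r(\tau)^T\tx|=O(\omega)=o(1).
\end{equation}
So $e_0=1+o(1)$ and $B=o(1)$. As $\sqrt{2\varepsilon}\in(0,1)$ is fixed, Lemma~\ref{lem:single} gives $\Res=\Theta(1/q)$ when $q>0$. This proves the first half of part (c).

\medskip\noindent\textbf{Upper bound on the test error.} Let $\beta<1$, and fix $h_0\in(0,D/100)$. The difference $A_1-A_{-1}$ is Gaussian with mean $2sD$ and variance $4V+o(1)$. Hence
\[
\mathbb P(A_1-A_{-1}<10h_0s)=m^{-\alpha(D-5h_0)^2/V+o(1)},\qquad \mathbb P\big(|\Gamma_a|>\tfrac32Ds\big)=m^{-\frac98\alpha D^2/V+o(1)} .
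\]
We show that the output is positive outside these events and a negligible one.

If $A_1\ge h_0s$, then $\sigma(A_1)-\sigma(A_{-1})\ge h_0s$, and Equation~\eqref{eq:out} applies.

Otherwise $-Ds/2\le A_1<h_0s$. Choose the integer multiple $h$ of $h_0$ for which $2h_0s\le A_1+hs<3h_0s$. Then $0<h$ and $h+6h_0<D$. So $h$ lies in a fixed finite set, and $J(h+6h_0)<\beta<1$. By Equation~\eqref{eq:Z}, every positive neuron with $Y_r\ge hs$ has $Z_r\ge h_0s$. Every active negative neuron has $Y_r\ge(h+6h_0)s$ and $Z_r\le2s^2$. Therefore
\[
\sum_ra_r\sigma(Z_r)\ge h_0s\,N_1(h)-2s^2N_{-1}(h+6h_0)>0,
\]
because by Lemma~\ref{lem:count} the first count exceeds the second by a positive power of $m$.

This bounds the expectation of $\err$ on $\mathcal E$. By Markov's inequality, $\err\le m^{-\alpha D^2/V+O(h_0)}$ with probability tending to one.

\medskip\noindent\textbf{Lower bound on the test error.} Consider the event that $A_1\in[-h_0s,0]$ and $A_{-1}\in[h_0s,2h_0s]$. It is independent of $\W(0)$. Since $\Gamma_1$ and $\Gamma_{-1}$ are independent, its probability is at least $m^{-\alpha D^2/V-O(h_0)}$. On this event, Equation~\eqref{eq:out} makes the output negative, outside a negligible event.

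By Markov's inequality, with probability tending to one, that negligible event has conditional probability at most $m^{-K}$ given $\W(0)$, for any fixed $K$. So $\err\ge m^{-\alpha D^2/V-O(h_0)}$. Letting $h_0\to0$ completes part (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
By Theorem~\ref{thm:main}(a), $\ty=-y^*$ with probability tending to one, and $d\,f_{\W(k)}(\tx)^2=(1+o(1))\,ns^2D^2/4$. By part (c), $\log\Res=(1+o(1))\,s^2D^2/(4U)$. The ratio is $(1+o(1))\,npM^2$. By Theorem~\ref{thm:weights}, so is the sum of $f_{\W(k)}(\x_i)^2$ over the noisy samples.
\end{proof}

\section{Proof of Theorem~\ref{thm:sus}}\label{app:sus}

\begin{proof}
With probability tending to one, Equation~\eqref{eq:small} holds for every input of the batch, and distinct inputs of the batch have inner products $o(1)$. On this event, at every checkpoint, all residuals $1-\ty f(\tx)$ on the batch are $1+o(1)$. For a batch sample $(\tx,\ty)$, the step on $\widetilde\Phi$ therefore changes $\sqrt m\,\w_r^T\tx$ by
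\[
\eta\,a_r\ty\,\I\{\w_r^T\tx\ge0\}+o(\eta).
\]
In particular, every term in the definition of $\zeta(k)$ is $O(\eta)$.

Take any sequence of checkpoints $\tau$ with $\eta\tau\to t'\in(0,\infty]$, and let $y^*$ be the ground-truth label of $\tx$. By Equation~\eqref{eq:Z} and Lemma~\ref{lem:count}, all but $o(m)$ neurons satisfy
\[
\sqrt m\,\w_r(\tau)^T\tx=(1+o(1))\,a_ry^*\,\theta sD(t').
\]
So, up to $o(m)$ exceptions, the active neurons are the $(\frac12+o(1))m$ neurons with $a_r=y^*$.

If $\ty=y^*$, their pre-activations rise by $\eta+o(\eta)$, and $\ty f(\tx)$ rises by $\eta/2+o(\eta)$. If $\ty=-y^*$, their pre-activations fall by $\eta+o(\eta)$ and are clipped at zero by $\sigma$, so $\ty f(\tx)$ rises by $\frac12\min\{\eta,\theta sD(t')\}+o(\eta)$. Since the residuals are $1+o(1)$,
\[
\frac{\widetilde\Phi(\W(\tau))-\widetilde\Phi(\widetilde\W(\tau+1))}\eta=\frac{\widetilde n_+}2+\frac{\widetilde n_-}2\min\{1,\chi D(t')\}+o(1).
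\]

This holds along every such sequence, and the terms are bounded on the event above. By compactness of $[t_0,\infty]$, the expected absolute error on that event tends to zero uniformly over $\eta\tau\ge t_0$, for each $t_0>0$. The checkpoints with $\eta\tau<t_0$ form a fraction at most $t_0/t+o(1)$ of all checkpoints. Averaging over $\tau\le k$ and letting $t_0\to0$ proves the theorem.
\end{proof}

\end{document}
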